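\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Regret}{\mathrm{Regret}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Worst-case Regret Bound for Greedy Policies\\ in Bandits with Imperfect Context Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bandit with imperfect context observations, the rewards are linear in hidden Gaussian contexts, and the agent sees only noisy linear images of those contexts. A theorem of Park and Faradonbeh states that, with high probability, the Greedy least-squares policy has regret poly-logarithmic in the horizon $T$, linear in the number of arms $N$, and of order $d_y^{3/2}$ in the observation dimension. We give a short, self-contained proof. The regret of each round is charged to the prediction error of that round, and Markov's inequality is applied to a single supermartingale. No truncation, matrix concentration, growth of the smallest eigenvalue, or analysis of the gap between arms is needed. The proof gives the smaller order $\sqrt{\log N}\,d_y\log(Nd_yT/\delta)$ at failure probability $3\delta$, with no dependence on the condition number of the observations.
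\end{abstract}

\section{Introduction}\label{sec:1}

Contextual bandits model repeated choices among actions whose rewards depend on changing side information. When this information varies enough, a policy can learn without exploring deliberately. This paper gives an elementary proof of that fact for contexts that are measured with noise.

We work in the model of Park and Faradonbeh~\cite{park2022worst}. At time $t$, each arm $i\in\{1,\dots,N\}$ has a hidden context $x_i(t)\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^{d_x}$. Its observation $y_i(t)\in\mathbb R^{d_y}$ and its reward are
\begin{align}
y_i(t)&=Ax_i(t)+\zeta_i(t),\label{eq:om}\\
r_i(t)&=x_i(t)^\top\mu_*+\psi_i(t),\label{eq:reward}
\end{align}
where $\mu_*$ is unknown, $\zeta_i(t)\sim\mathcal N(0,\Sigma_y)$, and $\psi_i(t)\sim\mathcal N(0,\gamma_r^2)$. The matrices $\Sigma_x$ and $\Sigma_y$ are positive definite, and all contexts and noises are mutually independent. The agent sees the $N$ observations, selects an arm $a(t)$, and receives the reward of that arm only.

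Greedy policies have been analyzed under covariate diversity~\cite{bastani2021} and under Gaussian perturbations of the contexts~\cite{kannan2018,sivakumar2020}. For the model above, the main theorem of~\cite{park2022worst} is a poly-logarithmic regret bound that holds with high probability. Its proof uses seven lemmas. It truncates the observations, shows by the matrix Azuma inequality that the smallest eigenvalue of the design matrix grows linearly, and bounds the estimation error. It then bounds the density of the gap between the two best arms, and counts the mistakes by a second use of Azuma's inequality. Later analyses also pass through eigenvalue growth, estimation error, and gap. These include the expected regret bounds of Kim and Oh~\cite{kim2024}, which cover many non-Gaussian distributions, and the study of Thompson sampling in~\cite{park2024}. Singhvi, Zou, and Bhattacharjee~\cite{singhvi2026} use random matrix limits to find the exact asymptotic Bayes regret for Gaussian arms when the horizon is proportional to the dimension.

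We avoid all three steps by never bounding the estimation error at a fixed time. A round can have large expected regret only if the predicted reward of the selected arm is likely to be wrong. A wrong prediction, in turn, pushes down the usual quadratic potential of least squares. We express both facts as bounds on exponential moments that contain the same factor, and combining them gives a supermartingale.

The ingredients have precedents. The quadratic potential and the log-determinant bound go back to Lai and Wei~\cite{lai1982}, and Guo~\cite{guo1995} used them to obtain logarithmic regret in adaptive control without persistent excitation. Exponential supermartingales for least squares are standard in bandits~\cite{abbasi2011}. Charging regret to online prediction errors is the principle of Foster and Rakhlin~\cite{foster2020}, and replacing concentration by a small-ball estimate follows Mendelson~\cite{mendelson2015}. The orthogonal decomposition of the selected observation is used in~\cite{park2022worst}. The resulting formula for the mean regret of one round appears in~\cite{singhvi2026}, and it has the quadratic form exploited for spherical action sets in~\cite{rusmevichientong2010}. Our contribution is the pair of matching inequalities in Lemmas~\ref{lem:1} and~\ref{lem:2}, and the short proof that they give. No result of these papers is assumed.

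Sections~\ref{sec:2} and~\ref{sec:3} recall the problem and the policy. Section~\ref{sec:4} states and proves the theorem, and Section~\ref{sec:5} gives an example that explains its constant. Section~\ref{sec:6} concludes, and the Appendices prove the three lemmas.

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. For symmetric matrices, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues, and $\succeq$ is the positive semidefinite order.

\section{Problem Formulation}\label{sec:2}

The pair $(y_i(t),r_i(t))$ is jointly Gaussian, and $y_i(t)$ has covariance $S_y=A\Sigma_xA^\top+\Sigma_y$. Regressing the reward on the observation gives
\begin{equation}
r_i(t)=y_i(t)^\top\eta_*+\varepsilon_i(t),\qquad \eta_*=S_y^{-1}A\Sigma_x\mu_*.\label{eq:regression}
\end{equation}
Here $\varepsilon_i(t)\sim\mathcal N(0,\gamma_{ry}^2)$ is independent of $y_i(t)$, and $\gamma_{ry}^2=\mu_*^\top(A^\top\Sigma_y^{-1}A+\Sigma_x^{-1})^{-1}\mu_*+\gamma_r^2$. An agent who knows $\eta_*$ selects $a^*(t)=\argmax_i y_i(t)^\top\eta_*$, and the regret relative to this agent is
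\[
\Regret(T)=\sum_{t=1}^T\rho_t,\qquad \rho_t=\big(y_{a^*(t)}(t)-y_{a(t)}(t)\big)^\top\eta_*\ge0.
\]
We denote the signal strength and the total variance of a reward by
\[
s=(\eta_*^\top S_y\eta_*)^{1/2},\qquad \sigma^2=s^2+\gamma_{ry}^2.
\]
The regret is zero if $N=1$ or $s=0$, so we assume $N\ge2$ and $s>0$.

\section{Reinforcement Learning Policy}\label{sec:3}

The Greedy policy acts as if the current least-squares estimate $\widehat\eta(t)$ were $\eta_*$. It starts from any vector $\eta$ and any positive definite matrix $\Sigma$, and it uses the updates
\begin{align}
B(t+1)&=B(t)+y_{a(t)}(t)y_{a(t)}(t)^\top,\label{eq:B}\\
\widehat\eta(t+1)&=B(t+1)^{-1}\big(B(t)\widehat\eta(t)+y_{a(t)}(t)r_{a(t)}(t)\big).\label{eq:eta}
\end{align}

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State $B(1)\gets\Sigma^{-1}$ and $\widehat\eta(1)\gets\eta$
\For{$t=1,2,\dots$}
\State Play $a(t)=\argmax_i y_i(t)^\top\widehat\eta(t)$, taking the smallest index in a tie
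\State Receive $r_{a(t)}(t)$ and apply \eqref{eq:B} and \eqref{eq:eta}
\EndFor
\end{algorithmic}
\caption{The Greedy policy of~\cite{park2022worst}}\label{algo}
\end{algorithm}

The estimation error and its quadratic potential are
\[
\Delta_t=\widehat\eta(t)-\eta_*,\qquad Q_t=\Delta_t^\top B(t)\Delta_t.
\]
In particular, $Q_1=(\eta-\eta_*)^\top\Sigma^{-1}(\eta-\eta_*)$ measures the error of the initial guess.

\section{Theoretical Performance Guarantees}\label{sec:4}

The second bound below is Theorem~1 of~\cite{park2022worst}, with its implicit constant written out. It is stated there with probability $1-4\delta$. Let $\lambda_{a1},\lambda_{a2}$ be the smallest and largest eigenvalues of $A\Sigma_xA^\top$, and let $\lambda_{y1},\lambda_{y2}$ be those of $\Sigma_y$.

\begin{theorem}\label{thm}
Let $T\ge1$, $0<\delta<1/4$, and $C=17000$. With probability at least $1-3\delta$, Algorithm~\ref{algo} satisfies
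\begin{equation}
\Regret(T)\le C\,\frac{\sqrt{\log N}}{s}\left(\sigma^2d_y\log\frac{Nd_yT}{\delta}+Q_1\right).\label{eq:main}
\end{equation}
On the same event,
\begin{equation}
\Regret(T)\le K\,\frac{(\lambda_{a2}+\lambda_{y2})\gamma_{ry}}{\lambda_{a1}+\lambda_{y1}}\,Nd_y^{3/2}\left(\log\frac{Nd_yT}{\delta}\right)^{5/2}\log\frac{d_yT}{\delta},\label{eq:original}
\end{equation}
where $K=C\,(s/\gamma_{ry}+\gamma_{ry}/s)\,\big(1+Q_1/(\sigma^2d_y)\big)$.

If $\widehat\eta(1)$ is instead drawn independently from $\mathcal N(\eta_*,\gamma_{ry}^2B(1)^{-1})$, both bounds hold with $2\sigma^2d_y$ in place of $Q_1$.
\end{theorem}

Compared with \eqref{eq:original}, the bound \eqref{eq:main} has $\sqrt{\log N}$ for $N$, $d_y$ for $d_y^{3/2}$, one logarithm of the horizon, and no ratio of eigenvalues. We have not optimized $C$.

The last assertion covers the random initialization that the proof in~\cite{park2022worst} adopts for convenience. In that case $K$ depends only on the signal-to-noise ratio $s/\gamma_{ry}$. The $O(\cdot)$ in~\cite{park2022worst} also depends on the signal, as it absorbs factors of $\|\eta_*\|$ and $1/\|\eta_*\|$. Section~\ref{sec:5} shows that \eqref{eq:original} cannot hold with a universal $K$.

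\begin{proof}
Replace $y_i(t)$, $\eta_*$, $\widehat\eta(t)$, and $B(t)$ by $S_y^{-1/2}y_i(t)$, $S_y^{1/2}\eta_*$, $S_y^{1/2}\widehat\eta(t)$, and $S_y^{-1/2}B(t)S_y^{-1/2}$. This preserves the updates, the selected arms, $\rho_t$, and $Q_t$. So we may assume that $y_i(t)\sim\mathcal N(0,I)$ and $\|\eta_*\|=s$.

Let $\F_t$ be the sigma-field generated by $\widehat\eta(1)$ and by all observations and received rewards up to time $t$. Let $\F_{t-1}^+$ be generated by $\F_{t-1}$ and the observations at time $t$. The selected observation, its prediction error, and its leverage are
\[
z_t=y_{a(t)}(t),\qquad p_t=z_t^\top\Delta_t,\qquad \ell_t=z_t^\top B(t+1)^{-1}z_t.
\]
These and $\rho_t$ are $\F_{t-1}^+$-measurable, and $0\le\ell_t\le1$ because $B(t+1)\succeq z_tz_t^\top$. Set
\[
H_t=\frac{1+e^{-p_t^2/(8\sigma^2)}}{2},\qquad b=\sqrt{2\log N},\qquad \lambda=\frac{s}{1500\,b\,\sigma^2},\qquad L=\log\frac{Nd_yT}{\delta}.
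\]
The factor $H_t$ equals $1$ when the prediction is exact, and is smaller otherwise. The first lemma says that it offsets the regret of the round.

\begin{lemma}\label{lem:1}
For every $t$, we have $\E\big[e^{\lambda\rho_t}H_t\mid\F_{t-1}\big]\le1$.
\end{lemma}

The second says that the least-squares update produces this factor, at a cost given by the leverage.

\begin{lemma}\label{lem:2}
For every $t$, we have $\E\big[e^{(Q_{t+1}-Q_t)/(4\sigma^2)}\mid\F_{t-1}^+\big]\le e^{2\ell_t}H_t$.
\end{lemma}

The third bounds the total cost.

\begin{lemma}\label{lem:3}
With probability at least $1-2\delta$, we have $\sum_{t=1}^T\ell_t\le d_y+3d_yL$.
\end{lemma}

Now define
\[
W_t=\exp\left(\lambda\,\Regret(t)+\frac{Q_{t+1}}{4\sigma^2}-2\sum_{\tau=1}^t\ell_\tau\right).
\]
Conditioning first on $\F_{t-1}^+$, and using Lemma~\ref{lem:2} and then Lemma~\ref{lem:1}, we get
\[
\E[W_t\mid\F_{t-1}]\le W_{t-1}\,\E\big[e^{\lambda\rho_t}H_t\mid\F_{t-1}\big]\le W_{t-1}.
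\]
By Markov's inequality, $W_T\le\E W_0/\delta=e^{Q_1/(4\sigma^2)}/\delta$ with probability at least $1-\delta$. Take logarithms, drop $Q_{T+1}\ge0$, and apply Lemma~\ref{lem:3}. Since $L\ge\log8>2$, with probability at least $1-3\delta$ we have
\[
\lambda\,\Regret(T)\le\frac{Q_1}{4\sigma^2}+2d_y+6d_yL+\log\frac1\delta\le\frac{Q_1}{4\sigma^2}+8d_yL.
\]
This gives \eqref{eq:main}, because $8\cdot1500\sqrt2<C$.

Next, $\sigma^2/s=\gamma_{ry}(s/\gamma_{ry}+\gamma_{ry}/s)$, so the right side of \eqref{eq:main} is at most $K\gamma_{ry}\sqrt{\log N}\,d_yL$. Then \eqref{eq:original} follows, since $\sqrt{\log N}\le N$ and each of $d_y$, $L$, $\log(d_yT/\delta)$, and the ratio of eigenvalues is at least $1$.

Finally, under the random initialization, $Q_1/\gamma_{ry}^2$ is chi-squared with $d_y$ degrees of freedom. Hence $\E W_0\le2^{d_y/2}\le e^{d_y/2}$, and the same argument applies with $2\sigma^2d_y$ in place of $Q_1$.
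\end{proof}

\section{Analytical Illustration}\label{sec:5}

This section is not needed for the proof. It shows that any valid constant in \eqref{eq:original} must grow at both extremes of the signal-to-noise ratio.

Take $N=2$, $d_x=d_y=1$, $A=1$, $\Sigma_y=u\in(0,1)$, $\Sigma_x=1-u$, and $\mu_*=\pm1/(1-u)$. Then $S_y=1$, $\eta_*=\pm1$, and $s=1$, while $\gamma_{ry}^2=u/(1-u)+\gamma_r^2$ can be any positive number. Run Algorithm~\ref{algo} with $\Sigma=1$ and $\eta=-1$, and let $\delta=1/40$. The right side of \eqref{eq:original} is at most $2K\gamma_{ry}\log^{7/2}(80T)$. Suppose that, for some number $K$, this bounds the regret with probability at least $1-4\delta=0.9$, for every $T$ and both signs of $\eta_*$.

First let $\eta_*=1$. Then $\Regret(1)=|y_1(1)-y_2(1)|$, which exceeds $1$ with probability more than $0.4$. Hence $K\ge c/\gamma_{ry}$ for a universal $c>0$.

Next let $\gamma_{ry}\to\infty$ and $T=\lfloor\gamma_{ry}^2/8\rfloor$. For $\eta_*=\pm1$, let $\PP_\pm$ be the law of the data up to time $T$, and let $R_\pm$ be the regret as a function of the data. By the chain rule, the Kullback--Leibler divergence of $\PP_+$ from $\PP_-$ is $\sum_{t\le T}2\E_+[z_t^2]/\gamma_{ry}^2\le4T/\gamma_{ry}^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Moreover, $R_++R_-=\sum_{t\le T}|y_1(t)-y_2(t)|$. Its terms have mean $2/\sqrt\pi>1$, so the sum exceeds $T$ with probability tending to one. Therefore
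\[
\PP_+(R_+\ge T/2)+\PP_-(R_-\ge T/2)\ge\tfrac12-o(1).
\]
One of these probabilities eventually exceeds $0.1$, which forces $K\ge c'\gamma_{ry}/\log^{7/2}\gamma_{ry}$ for a universal $c'>0$. Thus the factor $s/\gamma_{ry}+\gamma_{ry}/s$ in Theorem~\ref{thm} is necessary up to logarithms.

\section{Conclusion}\label{sec:6}

We proved the regret bound of~\cite{park2022worst}, in a sharper form, from one supermartingale that combines the regret with the least-squares potential. The Greedy rule enters only through Lemma~\ref{lem:1}. That lemma uses the Gaussian law of the observations, so our proof does not cover the wider class of distributions in~\cite{kim2024}. Extending the lemma to that class, or to arms with separate parameters, is a natural next step.

\section{Appendices}

As in the proof of Theorem~\ref{thm}, we have $y_i(t)\sim\mathcal N(0,I)$ and $\|\eta_*\|=s$.

\subsection{Proof of Lemma~\ref{lem:1}}

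Condition on $\F_{t-1}$ and drop the time index. Since $(e^{\lambda\rho}-1)(1-H)\ge0$, we have $e^{\lambda\rho}H\le e^{\lambda\rho}-1+H$. So it suffices to show that
\begin{equation}
\E e^{\lambda\rho}-1\le\E[1-H].\label{eq:goal}
\end{equation}

Suppose that $\widehat\eta\ne0$. Put $v=\widehat\eta/\|\widehat\eta\|$ and $\beta=\|\eta_*-sv\|/(2s)\in[0,1]$. If $\beta=0$, then $\rho=0$ and we are done, so let $\beta>0$. The triangle inequality gives $2s\beta\le\|\Delta\|+\big|\|\widehat\eta\|-s\big|\le2\|\Delta\|$.

The selected arm depends only on the scores $y_i^\top v$, and these are independent of the components of the $y_i$ orthogonal to $v$. Hence $z=Mv+\xi$, where $M$ is the maximum of $N$ independent standard normal variables and $\xi\sim\mathcal N(0,I-vv^\top)$ is independent of $M$. Let $m=\E M$. We claim that
\begin{equation}
\E\rho\le2ms\beta^2,\qquad \rho\le2s\beta R,\qquad \PP(|p|\ge s\beta)\ge\frac1{40},\label{eq:three}
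\end{equation}
where $R$ is the range (maximum minus minimum) of $N$ independent standard normal variables.
\begin{itemize}
\item The best arm has mean reward $ms$, and $\E z=mv$. So $\E\rho=m(s-v^\top\eta_*)=2ms\beta^2$.
\item The Greedy choice gives $(y_{a^*}-z)^\top v\le0$. So $\rho\le(y_{a^*}-z)^\top(\eta_*-sv)\le2s\beta R$, where $R$ is the range of the coordinates of the $y_i$ in the direction of $\eta_*-sv$.
\item Let $\alpha=|v^\top\Delta|$. Then $|p|$ has the law of $|\alpha M+(\|\Delta\|^2-\alpha^2)^{1/2}g|$, where $g$ is standard normal and independent of $M$. On the event $\{M\ge1,\,g\ge1\}$ this is at least $\|\Delta\|\ge s\beta$. That event has probability at least $\PP(g\ge1)^2>1/40$.
\end{itemize}
If $\widehat\eta=0$, then $z=y_1$, so $\E\rho=ms$, $\rho\le sR$, and $p\sim\mathcal N(0,s^2)$. Thus \eqref{eq:three} holds in this case with $\beta=1$.

We now bound the two sides of \eqref{eq:goal}. Summing over ordered pairs of arms gives $\E e^{bR}\le N^2e^{b^2}=e^{2b^2}$. Since $b\ge1$, Jensen's inequality yields $\E e^{R/b}\le e^2<8$ and $2m=\E R\le2b$. Put $\omega=2\lambda sb=s^2/(750\sigma^2)\le1/750$. By \eqref{eq:three}, $\lambda\E\rho\le\omega\beta^2$ and $\lambda\rho\le\omega\beta R/b$. Expanding the exponential and using $\omega\beta\le1$, we get
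\[
\E e^{\lambda\rho}-1\le\omega\beta^2+\sum_{k\ge2}\frac{(\omega\beta)^k\,\E(R/b)^k}{k!}\le\omega\beta^2(1+8\omega)\le\frac{s^2\beta^2}{720\,\sigma^2}.
\]
On the other hand, $1-e^{-u}\ge u/(1+u)\ge8u/9$ for $0\le u\le1/8$. Since $s\beta\le\sigma$, the last part of \eqref{eq:three} gives
\[
\E[1-H]\ge\frac1{80}\left(1-e^{-s^2\beta^2/(8\sigma^2)}\right)\ge\frac{s^2\beta^2}{720\,\sigma^2}.
\]
This proves \eqref{eq:goal}.\qed

\subsection{Proof of Lemma~\ref{lem:2}}

Condition on $\F_{t-1}^+$, and write $z,p,\ell,H$ for $z_t,p_t,\ell_t,H_t$. The arm $a(t)$ is now fixed, and the variables $\varepsilon_i(t)$ in \eqref{eq:regression} are independent of $\F_{t-1}^+$. So $\varepsilon=\varepsilon_{a(t)}(t)$ is centered normal with variance $\gamma_{ry}^2\le\sigma^2$. Hence
\begin{equation}
\E e^{\varepsilon^2/(4\sigma^2)}\le\sqrt2\le3H,\qquad \E e^{(2p\varepsilon-p^2)/(4\sigma^2)}\le e^{-p^2/(8\sigma^2)}\le H.\label{eq:mgf}
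\end{equation}
By \eqref{eq:B} and \eqref{eq:eta}, we have $\Delta_{t+1}=\Delta_t+(\varepsilon-p)B(t+1)^{-1}z$. Expanding $Q_{t+1}$ gives
\[
Q_{t+1}-Q_t=p^2+2p(\varepsilon-p)+\ell(\varepsilon-p)^2=\ell\,\varepsilon^2+(1-\ell)(2p\varepsilon-p^2).
\]
The right side is a convex combination. By convexity of the exponential and \eqref{eq:mgf},
\[
\E e^{(Q_{t+1}-Q_t)/(4\sigma^2)}\le3\ell H+(1-\ell)H=(1+2\ell)H\le e^{2\ell}H,
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:3}}

Write $d=d_y$ and $G_t=\sum_{\tau\le t}z_\tau z_\tau^\top$. Since $\ell_t\le1$, we may assume that $T>d$.

We have $\E\tr G_T\le NTd$. By the arithmetic--geometric mean inequality and Markov's inequality, with probability at least $1-\delta$,
\[
\det G_T\le(\tr G_T/d)^d\le(NT/\delta)^d\le e^{dL}.
\]
For $t\le d$, choose an $\F_{t-1}$-measurable unit vector $n_t$ orthogonal to $z_1,\dots,z_{t-1}$. Each of the $Nd$ variables $y_i(t)^\top n_t$ is standard normal, and so has density less than $1/2$. With probability at least $1-\delta$, they all have absolute value at least $\delta/(Nd)$. On this event, Gram--Schmidt orthogonalization gives
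\[
\det G_d=\prod_{t\le d}\mathrm{dist}\big(z_t,\mathrm{span}\{z_1,\dots,z_{t-1}\}\big)^2\ge\prod_{t\le d}(z_t^\top n_t)^2\ge e^{-2dL}.
\]
Suppose that both events occur. For $t>d$, the matrix $G_t$ is invertible and $B(t+1)\succeq G_t$. Since $G_{t-1}=G_t-z_tz_t^\top$,
\[
\ell_t\le z_t^\top G_t^{-1}z_t=1-\frac{\det G_{t-1}}{\det G_t}\le\log\frac{\det G_t}{\det G_{t-1}}.
\]
Summing gives $\sum_{t\le T}\ell_t\le d+\log(\det G_T/\det G_d)\le d+3dL$.\qed

\end{document}
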